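# An elementary proof of the support theorem for Bayesian isotonic density regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A dependent Dirichlet process with nondecreasing atoms is a prior for conditional distributions that increase stochastically with a real predictor. Wang & Dunson (2011) deduced its full weak support from an integral representation over a function space, the continuity of the representing operator and the support theorem for Dirichlet processes. This article gives a direct proof that replaces all three by a Riemann sum bound, applied once to the predictor and once to the response. The base measure is only required to have full support under pointwise convergence, a weaker condition that is also necessary. A short proof is given of their companion theorem, that the associated normal mixture is ordered and continuous exactly when its atoms are. Here continuity is in $L_1$, or is pointwise under a logarithmic moment condition on the precisions. Counterexamples show that this moment condition is needed, and that the converse half of their support theorem for general mixing priors fails.

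*Some key words*: Dependent Dirichlet process; Isotonic regression; Lévy distance; Quantile function; Stick-breaking; Stochastic ordering; Weak support.

## 1. INTRODUCTION

When a response is known to increase stochastically with a predictor, as an adverse outcome may with dose, a prior for the conditional distributions should meet two requirements. It should generate only ordered collections, and it should come arbitrarily close to every ordered collection with positive probability. This article shows that both requirements can be checked by looking at finitely many terms of a stick-breaking series.

For finitely many groups, Hoff (2003a) obtained full support by placing a Dirichlet process (Ferguson, 1973) on ordered latent vectors, and Dunson & Peddada (2008) extended the construction to mixtures. Wang & Dunson (2011) treated a continuous predictor. Their main result, Theorem 2, asserts full support, and is derived from their Theorem 3 on general mixing priors. The argument represents each ordered collection by a measure on the space of nondecreasing functions, shows that the map from such a measure to its marginals is continuous, and invokes the support theorem for a Dirichlet process on that space. Their Theorem 1 characterizes ordering and continuity for normal mixtures. Its necessity part is argued through two countable decompositions and a truncation controlled by Markov's inequality.

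We know of no later proof of these results, but the unconstrained problem has been studied in detail. Barrientos et al. (2012) gave copula conditions for full weak support of dependent Dirichlet processes; Iturriaga et al. (2024) studied support and path continuity on Polish spaces; Bissiri & Ongaro (2014) characterized full support for a single species sampling prior.

Several of our ingredients are familiar. Monotone quantile curves are the classical coupling for stochastic order (Lehmann, 1955), and were used in this setting by Hoff (2003b) and Wang & Dunson (2011). Prescribing the first few weights and atoms is a standard device for stick-breaking priors, and separating the first term from the rest goes back to Sethuraman (1994). The simplification comes from discretizing the predictor at quantiles as well as the response. The support theorem then reduces to one explicit event and one chain of inequalities. For the characterization theorem, it suffices to let the first weight tend to one with everything else held fixed.

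Theorems 1–3 below are numbered to match those of Wang & Dunson (2011). The proofs, in the Appendix, use no result from the papers cited above.

## 2. ORDERED MIXTURES OF NORMAL DENSITIES

Let $\mathcal X\subseteq\mathbb R$ be an interval, bounded or not; in the counterexamples it is assumed to have more than one point. Fix $\alpha>0$ and let

$$
p_h=V_h\prod_{l<h}(1-V_l),\qquad V_h\sim \mathrm{Be}(1,\alpha)\ \text{independently}, \tag{1}
$$

so that $\sum_h p_h=1$ almost surely. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and consider the conditional densities

$$
f_x(y)=\sum_{h=1}^\infty p_h\tau_h^{1/2}\phi[\tau_h^{1/2}\{y-\mu_h(x)\}]\qquad(x\in\mathcal X). \tag{2}
$$

The $\mu_h\sim H$ are random functions from $\mathcal X$ to $\mathbb R$, the $\tau_h\sim L$ are positive, and all the $V_h$, $\mu_h$ and $\tau_h$ are independent. Let $F_x$ be the distribution function of $f_x$. The collection is stochastically nondecreasing if $F_x(y)$ is nonincreasing in $x$ for every $y$.

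**THEOREM 1.** *Under (1) and (2), conditions (a) and (b) are equivalent:*

*(a) almost surely, $(f_x)$ is stochastically nondecreasing and $x\mapsto f_x$ is continuous in $L_1$;*

*(b) $H$-almost every function is continuous and nondecreasing.*

*If $\int\log(1+\tau)\,dL(\tau)<\infty$, then continuity in (a) may instead be taken pointwise in $y$, or uniformly in $y$. All three forms of (a) imply (b) without this moment condition. If the components share a single precision $\tau\sim L$, all three forms are equivalent to (b) for every $L$.*

The moment condition is that of Feigin & Tweedie (1989) for finiteness of a Dirichlet mean, here $\sum_h p_h\tau_h^{1/2}$. It holds for the gamma distributions used by Wang & Dunson (2011). Their continuity assumption does not name a mode of convergence, but their proof works pointwise in $y$. Under that reading the moment condition cannot be omitted, or even weakened.

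**PROPOSITION 1.** *If $\int\log(1+\tau)\,dL(\tau)=\infty$, there is an $H$ satisfying (b) for which, almost surely, the densities (2) are not continuous in $x$ pointwise in $y$.*

## 3. ORDERED DISCRETE DISTRIBUTIONS

### 3.1. *The prior and the weak topology*

Let $\mathcal Y$ be any nonempty subset of $\mathbb R$. Let $S_{\mathcal X}$ be the set of nondecreasing functions from $\mathcal X$ to $\mathcal Y$, with any $\sigma$-field that makes the evaluations $s\mapsto s(x)$ measurable. Let $C_{\mathcal X}$ be the set of stochastically nondecreasing collections $P=(P_x,x\in\mathcal X)$ of probability measures on $\mathcal Y$. Given a probability measure $H$ on $S_{\mathcal X}$, the restricted dependent Dirichlet process is the law $\pi_P$ on $C_{\mathcal X}$ of

$$
P_x=\sum_{h=1}^\infty p_h\delta_{\Theta_h(x)}, \tag{3}
$$

where the $\Theta_h\sim H$ are independent of each other and of the weights (1).

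For a probability measure $Z$ on $\mathcal X$, put $G_Z(P)=\int P_x\,dZ(x)$. Following Definition 1 of Wang & Dunson (2011), $P^m$ converges weakly to $P$ if $G_Z(P^m)$ converges weakly to $G_Z(P)$ for every $Z$. We regard measures on $\mathcal Y$ as measures on $\mathbb R$. By the portmanteau theorem this does not alter their weak topology, which is therefore metrized by the Lévy distance $\rho$. A neighbourhood base at $P^0\in C_{\mathcal X}$ consists of the sets

$$
N=\big\{P\in C_{\mathcal X}:\ \rho\{G_{Z_l}(P),G_{Z_l}(P^0)\}<\epsilon\ \ (l=1,\ldots,k)\big\}. \tag{4}
$$

Defining closed sets through convergent sequences gives the same topology; see Remark A1. A measure has full support if every nonempty open set contains a set of positive measure.

### 3.2. *Full support*

For a function $s$, a nonempty finite set $J\subseteq\mathcal X$ and $\delta>0$, define the box

$$
U(s,J,\delta)=\{\theta\in S_{\mathcal X}:|\theta(x)-s(x)|<\delta\ \text{ for all }x\in J\}.
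$$

Full support of $H$ under pointwise convergence means that every nonempty box has positive measure. Boxes are also open for the uniform distance $d(s,s')=\sup_x|s(x)-s'(x)|$.

**THEOREM 2.** *The prior (3) has full weak support on $C_{\mathcal X}$ if and only if $H$ gives positive measure to every nonempty box. In particular, it has full weak support if $H$ has full support on $(S_{\mathcal X},d)$.*

The second sentence is Theorem 2 of Wang & Dunson (2011). To approach $P^0$, the proof asks that each of the first $n-1$ weights exceed $1/n$, and that the $j$th atom pass close to the $j/n$ quantile of $P^0_x$ at finitely many points $x$. The other atoms can do anything.

*Remark 1.* Let $S_0$ be the countable set of nondecreasing right-continuous step functions having finitely many jumps, all at rational points, and values in a fixed countable dense subset of $\mathcal Y$. It meets every nonempty box, so Theorem 2 applies to any $H$ that charges each of its members. When $\mathcal Y=\mathbb R$, the same is true of the nondecreasing continuous linear splines with rational knots and coefficients.

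The same calculation covers general mixing priors. Give $S_{\mathcal X}$ either the topology of $d$ or that of pointwise convergence, and let $\mathcal Q$ be its set of Borel probability measures, with the weak topology. For $Q\in\mathcal Q$, let $T(Q)\in C_{\mathcal X}$ be the collection of marginals $T(Q)_x(B)=Q\{s:s(x)\in B\}$.

**THEOREM 3.** *For either topology on $S_{\mathcal X}$, if $Q\sim\pi_Q$ and $\pi_Q$ has full support on $\mathcal Q$, then the law of $T(Q)$ has full weak support on $C_{\mathcal X}$.*

### 3.3. *Relation to the original statements*

Weakening the hypothesis on $H$ is essential for applications. If $a<b$ are points of $\mathcal Y$, the functions $s_t(x)=a+(b-a)1_{(x\ge t)}$, for $t\in\mathcal X$, are at mutual $d$-distance $b-a$. Unless $\mathcal X$ or $\mathcal Y$ is a single point, $(S_{\mathcal X},d)$ thus contains uncountably many disjoint balls, and no probability measure has full support on it. Our proof does not exploit this, and Remark 1 shows that the box condition can always be met.

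Nor can the conclusion be made uniform in $x$, although a comment after Definition 1 of Wang & Dunson (2011) identifies weak convergence with its uniform version. In the uniform weak topology the collections $(\delta_{s_t(x)},x\in\mathcal X)$ have pairwise disjoint neighbourhoods, so no prior has full support.

Finally, their Theorem 3 is stated as an equivalence. Theorem 3 above is the direction from which they derive their Theorem 2. The other direction is false, because marginals do not determine a joint law.

**PROPOSITION 2.** *Let $\mathcal Y=\mathbb R$. There is a prior $\pi_Q$ that lacks full support on $\mathcal Q$, for either topology on $S_{\mathcal X}$, but under which $T(Q)$ has full weak support on $C_{\mathcal X}$.*

## APPENDIX

### *Proofs of the theorems*

*Proof of Theorem 1.* Assume any form of (a). Then $x\mapsto F_x(0)$ is almost surely nonincreasing and continuous, by Scheffé's lemma in the pointwise and uniform cases. Put $K(x)=\Phi\{-\tau_1^{1/2}\mu_1(x)\}$. The components after the first have total weight $1-V_1$, so

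$$
\sup_x|F_x(0)-K(x)|\le 1-V_1 .
$$

By Fubini's theorem, for almost every value of the variables other than $V_1$, these statements hold for Lebesgue-almost every $V_1\in(0,1)$. Let $V_1\to1$ through such values. Since $K$ does not depend on $V_1$, it is a uniform limit of continuous nonincreasing functions. Hence $\mu_1=-\tau_1^{-1/2}\Phi^{-1}(K)$ is almost surely continuous and nondecreasing, which is (b).

Assume (b). Each component of (2) is stochastically nondecreasing, and hence so is the mixture. The $h$th term is continuous in $x$ both in $L_1$ and in the supremum norm, and its norms are $p_h$ and $\phi(0)p_h\tau_h^{1/2}$ respectively. The Weierstrass test gives continuity in $L_1$, and gives the other two forms whenever $\sum_h p_h\tau_h^{1/2}<\infty$. This sum is clearly finite for a common precision. Otherwise, the strong law of large numbers gives

$$
h^{-1}\log p_h\to E\{\log(1-V_1)\}=-1/\alpha\quad\text{almost surely}, \tag{A1}
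$$

and under the moment condition it also gives $h^{-1}\log(1+\tau_h)\to0$. The sum is then finite by the root test. $\square$

For a probability measure $\nu$ on an interval $I$, its quantile at $u\in(0,1)$ is $t(u)=\min\{t\in\mathbb R:\nu(-\infty,t]\ge u\}$. This point belongs to $I$ and to the closed support of $\nu$. In what follows, the indices $i$ and $j$ run over $1,\ldots,n-1$.

**LEMMA A1.** *If $\psi:I\to[0,1]$ is monotone and $n\ge2$, then*

$$
\int\psi\,d\nu-\frac1n\ \le\ \frac1n\sum_j\psi\{t(j/n)\}\ \le\ \int\psi\,d\nu .
$$

*Proof of Lemma A1.* We have $\int\psi\,d\nu=\int_0^1\psi\{t(u)\}\,du$. The integrand is monotone, and remains so when given the values $0$ and $1$ at the appropriate ends of $[0,1]$. Its lower and upper Riemann sums on $n$ equal cells are then the middle expression and that expression plus $1/n$. $\square$

*Proof of Theorem 2.* Suppose that $H$ charges every nonempty box. Fix $N$ as in (4), and take $n\ge2$ with $2/n<\epsilon$. Let $J$ be the finite set of $i/n$ quantiles of $Z_1,\ldots,Z_k$, and let $q_j(x)$ be the $j/n$ quantile of $P^0_x$. By stochastic ordering $q_j$ is nondecreasing, and its values lie in the closure of $\mathcal Y$. The box $U_j=U(q_j,J,1/n)$ is therefore nonempty: move the distinct values of $q_j$ on $J$ slightly into $\mathcal Y$, keeping their order, and extend to a step function.

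By independence, the event

$$
A=\{p_j>1/n\ \text{ and }\ \Theta_j\in U_j\ \text{ for all }j\}
$$

has positive probability. Indeed $H(U_j)>0$, and the condition on the weights is open in $(V_1,\ldots,V_{n-1})$ and holds at $V_j=1/(n-j+1/2)$, where every $p_j$ equals $1/(n-1/2)$.

Let $Z$ be one of the $Z_l$, with $i/n$ quantiles $x_i$. Let $B$ be a half-line, in either direction, and let $B^+$ be $B$ extended by $1/n$. On $A$,

$$
\begin{aligned}
G_Z(P)(B^+)&\ge\frac1n\sum_iP_{x_i}(B^+)\ \ge\ \frac1{n^2}\sum_{i,j}1_B\{q_j(x_i)\}\\
&\ge\frac1n\sum_i\Big\{P^0_{x_i}(B)-\frac1n\Big\}\ \ge\ G_Z(P^0)(B)-\frac2n .
\end{aligned} \tag{A2}
$$

The second inequality holds because $q_j(x_i)\in B$ puts the atom $\Theta_j(x_i)$, of weight above $1/n$, in $B^+$. The other three are Lemma A1, applied to the monotone functions $x\mapsto P_x(B^+)$, $1_B$ and $x\mapsto P^0_x(B)$. Taking $B=(-\infty,y]$ and $B=(y,\infty)$ for all $y$ gives $\rho\{G_Z(P),G_Z(P^0)\}\le2/n$. Thus $P\in N$ on $A$, which proves full support.

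Conversely, suppose that $\pi_P$ has full support. Any nonempty box contains a box $U=U(s,J,\delta)$ with $s\in S_{\mathcal X}$. The conditions

$$
P_x\{y:|y-s(x)|\ge\delta\}<1/|J|\qquad(x\in J)
$$

define a neighbourhood of $(\delta_{s(x)},x\in\mathcal X)$, so they hold with positive probability. When they hold, the atoms outside $U$ have total weight less than one, and some $\Theta_h$ lies in $U$. Hence $H(U)>0$. $\square$

*Proof of Theorem 3.* Given $N$, construct the boxes $U_j$ as above. Let $O$ be the set of $Q\in\mathcal Q$ such that

$$
Q\Big(\bigcup_{j\in M}U_j\Big)>\frac{|M|}{n}\quad\text{for every nonempty }M\subseteq\{1,\ldots,n-1\}.
$$

This set is weakly open, because the indicator of a finite union of boxes is an increasing limit of bounded continuous functions. It is nonempty, as it contains $(n-1)^{-1}\sum_j\delta_{s_j}$ for any $s_j\in U_j$. So $O$ has positive prior probability. For $Q\in O$ and $P=T(Q)$, taking $M=\{j:q_j(x_i)\in B\}$ for each $i$ gives the second inequality in (A2). The other three are unchanged, so $T(O)\subseteq N$. $\square$

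### *Counterexamples and the sequential topology*

*Proof of Proposition 1.* Take $\mu_h(x)=x+\xi_h$ with $\xi_h\sim N(0,1)$. Then $f_x(y)=g(y-x)$ for a density $g$ satisfying $g(\xi_h)\ge\phi(0)p_h\tau_h^{1/2}$. For each nonempty open interval $I$ with rational ends, the independent events $\{\xi_h\in I,\ \log\tau_h>4h/\alpha\}$ have probabilities with infinite sum. Almost surely infinitely many occur, and along them $p_h\tau_h^{1/2}\to\infty$ by (A1). Thus $g$ is unbounded on every open interval, though finite almost everywhere. For every $x'$ and almost every $y$, it follows that $f_{x'}(y)<\infty=\limsup_{x\to x'}f_x(y)$. $\square$

*Proof of Proposition 2.* Let $\pi_Q$ be concentrated on the countably many measures $m^{-1}(\delta_{s_1}+\cdots+\delta_{s_m})$, with $m\ge1$ and $s_1\le\cdots\le s_m$ in $S_0$, and let it charge each of them. In the proof of Theorem 3 one may choose $s_j\in U_j\cap S_0$. Sorting these functions pointwise keeps them in $S_0$ and leaves the marginals unchanged. Hence every $N$ has positive probability.

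Now fix $x<x'$. No function in $W=\{s:s(x)<0,\ s(x')>1\}$ is pointwise comparable with one in $W'=\{s:s(x)>0,\ s(x')<1\}$. The nonempty open set $\{Q:Q(W)>0,\ Q(W')>0\}$ therefore has prior probability zero. $\square$

*Remark A1.* Sequentially closed subsets of $C_{\mathcal X}$ are closed for the topology (4), so the two ways of deriving a topology from weak convergence agree. The argument is the usual one for first countability of the Helly space (Kelley, 1955, Ch. 5).

Let $P^0$, with distribution functions $F^0_x$, lie in the closure of $C\subseteq C_{\mathcal X}$. Choose a countable dense set $D\subseteq\mathcal X$ containing any endpoints that belong to $\mathcal X$ and all discontinuities of the monotone functions $x\mapsto F^0_x(r)$, for rational $r$. Choose $P^m\in C$ with $\rho(P^m_x,P^0_x)<1/m$ at the first $m$ points of $D$. For $x\notin D$, points $a<x<b$ with $a,b\in D$, rationals $r<y<r'$ and all large $m$,

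$$
F^0_b(r)-1/m\le F^m_b(y)\le F^m_x(y)\le F^m_a(y)\le F^0_a(r')+1/m .
$$

Let $m\to\infty$, then $a,b\to x$, and then $r,r'\to y$. This gives $F^m_x(y)\to F^0_x(y)$ at continuity points of $F^0_x$. So $P^m_x\to P^0_x$ weakly for every $x\in\mathcal X$, and dominated convergence gives $G_Z(P^m)\to G_Z(P^0)$ for every $Z$.

## REFERENCES

BARRIENTOS, A. F., JARA, A. & QUINTANA, F. A. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Anal.* **7**, 277–310.

BISSIRI, P. G. & ONGARO, A. (2014). On the topological support of species sampling priors. *Electron. J. Statist.* **8**, 861–82.

DUNSON, D. B. & PEDDADA, S. D. (2008). Bayesian nonparametric inference on stochastic ordering. *Biometrika* **95**, 859–74.

FEIGIN, P. D. & TWEEDIE, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Camb. Phil. Soc.* **105**, 579–85.

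FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–30.

HOFF, P. D. (2003a). Bayesian methods for partial stochastic orderings. *Biometrika* **90**, 303–17.

HOFF, P. D. (2003b). Nonparametric estimation of convex models via mixtures. *Ann. Statist.* **31**, 174–200.

ITURRIAGA, A., SING LONG, C. A. & JARA, A. (2024). On dependent Dirichlet processes for general Polish spaces. *Electron. J. Statist.* **18**, 2064–134.

KELLEY, J. L. (1955). *General Topology*. New York: Van Nostrand.

LEHMANN, E. L. (1955). Ordered families of distributions. *Ann. Math. Statist.* **26**, 399–419.

SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–50.

WANG, L. & DUNSON, D. B. (2011). Bayesian isotonic density regression. *Biometrika* **98**, 537–51.
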